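# Convergent Nonmonotone Terms in Trust-region Methods: An Exact Criterion and Sharp Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study trust-region methods whose nonmonotone term is a fixed continuous function of the last $N+1$ objective values, never smaller than the current value. The term may exceed the maximum of these values. We assume Cauchy decrease, bounded model Hessians, and an objective that is bounded below and has a Lipschitz gradient. We prove that the method reaches arbitrarily small gradients on all such problems if and only if a scalar inequality has no eventually periodic solution. Otherwise, it cycles with exact Newton steps on a smooth strongly convex function. Every convergent Lipschitz term reaches gradient norm $\epsilon$ within $O(\epsilon^{-2N-2/(N+1)})$ iterations, and for every $N\ge1$ some term attains this order. The bound improves to $O(\epsilon^{-2})$ if the term commutes with adding a constant. If it is also sublinear, its convergence is determined by the signs of one explicit sequence. For piecewise linear terms with $N\ge9$, convergence is undecidable. We also give a counterexample to the convergence theorem of Kimiaei, Esmaeili and Rahpeymaii for their extended term.

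**Keywords:** Unconstrained optimization, Trust-region framework, Nonmonotone term, Global convergence, Worst-case complexity.

**2020 Mathematics subject classification:** 90C30, 65K05, 90C60.

## 1. Introduction

Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

for a smooth function $f$. Write $f_k:=f(x_k)$ and $g_k:=\nabla f(x_k)$. A trust-region method obtains its trial step $d_k$ from the subproblem

$$\min\ m_k(x_k+d):=f_k+g_k^Td+\tfrac12d^TB_kd\quad\text{s.t. }\|d\|\le\delta_k. \tag{1.2}$$

It accepts the step when the ratio

$$\widehat r_k:=\frac{R_k-f(x_k+d_k)}{p_k},\qquad p_k:=m_k(x_k)-m_k(x_k+d_k), \tag{1.3}$$

is large enough. The choice $R_k=f_k$ gives the classical monotone method [8].

Grippo et al. [14] proposed, for line searches, to replace $f_k$ by $f_{l(k)}:=\max_{0\le j\le N}f_{k-j}$. Deng et al. [10] carried this idea over to trust regions. Many other terms have followed, including the averages of [2, 20] and the combination $\eta_kf_{l(k)}+(1-\eta_k)f_k$, $\eta_k\in[0,1]$, of Ahookhosh & Amini [1]. None of them exceeds the largest value it uses. Kimiaei et al. [15] crossed this boundary with

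$$R_k=f_k+\widehat\eta_k(f_{l(k)}-f_k),\qquad \widehat\eta_k:=\eta_k\,|f_{l(k)}/f_k|\quad(f_k\ne0), \tag{1.4}$$

where the weight $\widehat\eta_k$ is deliberately allowed to exceed one.

The available theory gives sufficient conditions for convergence. For the maximum, $O(\epsilon^{-2})$ bounds are known for line searches [7] and direct search [11], and convergence of the iterates is studied in [16, 18]. Grapiglia & Sachs [13] treat line searches with $R_k=f_k+\nu_k$ under conditions on the sequence $\{\nu_k\}$. To our knowledge, the following questions raised by (1.4) have remained open:

- Exactly which terms give a globally convergent method?
- How many iterations can a convergent term cost?
- Can convergence be read off from the formula of the term?

We answer them for terms $R_k=\Phi(f_k,\dots,f_{k-N})\ge f_k$ with a fixed continuous $\Phi$, under the standard assumptions (H0)–(H2) of Section 3.

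Theorem 3.5 gives a necessary and sufficient condition for convergence. Together with Theorem 4.4, it shows that the worst-case complexity over all convergent Lipschitz terms has the exact order

$$\epsilon^{-2N-\frac{2}{N+1}}.$$

If $\Phi$ commutes with adding a constant, it is convergent exactly when it confines the iterates to the initial level set. If such a term is Lipschitz, its complexity is $O(\epsilon^{-2})$ (Theorem 3.7). For the sublinear terms of this class, one sequence settles convergence (Theorem 3.9). For the piecewise linear ones with $N\ge9$, no algorithm can settle it (Theorem 4.5).

Several of our tools have precedents. Sequences satisfying a linear inequality with memory were studied by Copson [9] and Russell [19]. Goujaud et al. [12] use cycles to certify failure of first-order methods; in our setting such a certificate always exists when the method fails. Slow examples built by interpolation go back to [6], and undecidability results for piecewise affine dynamics appear in [3].

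Section 2 presents the counterexample to (1.4) and the general algorithm. Section 3 proves the criteria and the upper bounds. Section 4 contains an application, the lower bound and the undecidability theorem. Section 5 concludes.

## 2. Motivation and Algorithmic Structure

We first show that (1.4) can fail with the implementation and parameters of [15]. The orbit below is a rescaling of the secant cycle of Burdakov et al. [5]. The new point is that (1.4) accepts it.

**Example 2.1.** Let $b:=2+\sqrt5$. Take a smooth even function $f:\mathbb R\to\mathbb R$ with $f(x)=x^2$ on $[-1,1]$, with $f'(b)=b-1$, and with $f''$ between two positive constants. It exists because $b-1>2$. By convexity, $F:=f(b)>1+2(b-1)>7$.

Start from $x_0=b$ with $B_0=1$, and use $\delta_0=10$ and $N=10$ as in [15]. In one dimension, the limited memory BFGS matrix is the last secant slope. The rule of [15] gives $\eta_k=1/2$ for $k\ge1$ as long as $|g_k|>10^{-2}$.

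The first step leads to $x_1=1$, with $p_0=b+1$ and $\widehat r_0=(F-1)/(b+1)>1$. Then $B_1=(b-3)/(b-1)=2/(b+1)$. The second step leads to $x_2=-b$, with $p_1=b+1$, $\widehat\eta_1=F/2$ and

$$\widehat r_1=\frac{(F-1)(F/2-1)}{b+1}>1.$$

Now $B_2=1$, and the radius is still $10$. By symmetry, the iterates repeat $b,1,-b,-1$ forever, and $|g_k|\ge2$ for all $k$. All assumptions of [15] hold, so its Theorems 3.8 and 3.9 are false as stated.

To find the true boundary, we consider all terms at once. Fix $N\ge1$. A *term* is a continuous function $\Phi:\mathbb R^{N+1}\to\mathbb R$ with $\Phi(h)\ge h_0$ for every $h=(h_0,\dots,h_N)$. On $\mathbb R^{N+1}$, distances and Lipschitz constants refer to the maximum norm, and $\mathbf 1:=(1,\dots,1)$.

For a real sequence $v_0,v_1,\dots$, put $v_k:=v_0$ for $k<0$. Its $k$th *window* is $\mathbf v_k:=(v_k,\dots,v_{k-N})$. The following is the scheme of [15] with a general term.

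**Algorithm 1: Trust-region algorithm with the term $\Phi$**

**(S.0)** Choose $x_0$, $\delta_0>0$, $0<\mu_1\le\mu_2\le\mu_3<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$. Put $k:=0$.

**(S.1)** If $g_k=0$, stop.

**(S.2)** Choose a symmetric $B_k$ and a feasible approximate solution $d_k$ of (1.2).

**(S.3)** Compute (1.3) with $R_k:=\Phi(\mathbf f_k)$. If $\widehat r_k\ge\mu_1$, accept $x_{k+1}:=x_k+d_k$. Otherwise keep $x_{k+1}:=x_k$.

**(S.4)** Put

$$\delta_{k+1}:=\begin{cases}\gamma_1\delta_k,&\widehat r_k<\mu_1,\\ \gamma_2\delta_k,&\mu_1\le\widehat r_k<\mu_2,\\ \delta_k,&\mu_2\le\widehat r_k<\mu_3,\\ \min\{\gamma_3\delta_k,\delta_0\},&\widehat r_k\ge\mu_3.\end{cases}$$

**(S.5)** Increase $k$ by one and return to (S.1).

The *slack* of step $k$ of a sequence $v$ is $\Phi(\mathbf v_k)-v_{k+1}$. The step is *admissible* if its slack is nonnegative, and *strict* if its slack is positive. It is a *rise*, a *tie* or a *descent* according as $v_{k+1}-v_k$ is positive, zero or negative. Descents are always strict, and ties are always admissible. A sequence is admissible if all its steps are.

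**Definition 2.2.** A *loop* of $\Phi$ is an eventually periodic sequence with

$$v_{k+1}<\Phi(v_k,\dots,v_{k-N})\qquad\text{for all }k\ge0.$$

A *climb* of $\Phi$ is an admissible sequence $v_0,\dots,v_K$ with $v_K>v_0$.

## 3. Convergence Theory

We use the following assumptions, with positive constants $\beta,L,M,\kappa$.

**(H0)** $p_k\ge\beta\|g_k\|\min\{\delta_k,\|g_k\|/\|B_k\|\}$ for all $k$.

**(H1)** $f\ge f_{\rm low}$ on $\mathbb R^n$, and $\nabla f$ is $L$-Lipschitz.

**(H2)** $\|B_k\|\le M$ for all $k$.

**(H3)** $\|d_k\|\le\kappa\|g_k\|$ for all $k$.

Only Theorem 3.10 needs (H3). Exact solutions of (1.2) satisfy (H0) with $\beta=1/2$; see [8]. A run with $B_k=\nabla^2f(x_k)$ and exact solutions is called a *Newton run*.

Put

$$\Delta:=f_0-f_{\rm low},\qquad K_\epsilon:=\inf\{k:\|g_k\|\le\epsilon\},\qquad \alpha:=N+\frac1{N+1}.$$

We call $\Phi$ *convergent* if $K_\epsilon<\infty$ for every $\epsilon>0$ and every run satisfying (H0)–(H2), in every dimension. Below, $0<\epsilon\le1$. The first lemma is standard.

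**Lemma 3.1.** *Suppose that (H0)–(H2) hold. Let $K\le K_\epsilon$ be finite, and let $\mathcal S$ be the set of accepted iterations $k<K$. Then the steps $k\in\mathcal S$ of $f_0,\dots,f_K$ have slack at least $\sigma:=c\epsilon^2$, the other steps are ties, and*

$$K\le C\big(|\mathcal S|+1+\log(1/\epsilon)\big).$$

*Here $c,C>0$ depend only on $\beta,L,M$ and the parameters of Algorithm 1.*

*Proof.* We have

$$|f(x_k+d_k)-m_k(x_k+d_k)|\le\tfrac12(L+M)\|d_k\|^2. \tag{3.1}$$

Put $a:=\min\{1/M,\,2\beta(1-\mu_2)/(L+M)\}$. If $k<K$ and $\delta_k\le a\epsilon$, then $p_k\ge\beta\epsilon\delta_k$. With (3.1) and $R_k\ge f_k$, this gives $\widehat r_k\ge\mu_2$ and $\delta_{k+1}\ge\delta_k$.

Hence $\delta_k\ge c_1\epsilon$ for $k\le K$, where $c_1:=\min\{\delta_0,\gamma_1a\}$. Accepted steps therefore have slack at least $\mu_1p_k\ge\mu_1\beta c_1\epsilon^2$. The bound on $K$ follows from $c_1\epsilon\le\delta_K\le\delta_0\gamma_3^{|\mathcal S|}\gamma_1^{K-|\mathcal S|}$. □

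**Lemma 3.2.** *(a) Suppose that every step of an eventually periodic sequence is strict or a tie, and that infinitely many are strict. Then $\Phi$ has a loop.*

*(b) If $\Phi$ has a climb, it has a periodic loop that exceeds its initial value.*

*Proof.* (a) Let $j_k$ count the consecutive non-strict steps immediately before index $k$. This sequence is bounded and eventually periodic. Replace $v_k$ by $v_k-\zeta j_k$ with $\zeta>0$. The non-strict steps become descents. The strict steps involve only finitely many distinct inequalities, so they stay strict for small $\zeta$.

(b) Given a climb, put $v'_0:=v_0$ and $v'_{k+1}:=\min\{v_{k+1},\Phi(\mathbf v'_k)\}-\zeta$. Then $v'\to v$ as $\zeta\downarrow0$. We may therefore assume that all steps of the climb are strict.

Now take $0<\zeta<v_K-v_0$. Append $N$ decreasing values from $(v_0,v_0+\zeta)$, and repeat the resulting block forever. The added steps are descents. In each repetition, the windows of the first $K$ steps differ from the original ones by less than $\zeta$. For small $\zeta$ we obtain a loop. □

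The next lemma realizes every loop on a strongly convex function. For other smooth convex counterexamples obtained by interpolation, see [4].

**Lemma 3.3.** *Suppose that $\Phi$ has a loop. Then there is $f\in C^\infty(\mathbb R^4)$, with $\lambda I\preceq\nabla^2f\preceq LI$ for some $\lambda,L>0$, whose Newton runs cycle through noncritical points for a nonempty open set of starting points. If the loop is periodic, $\mathbb R^4$ can be replaced by $\mathbb R^2$.*

*Proof.* Let the loop be periodic from index $q$ on, with a period $T-q\ge3$. For $0\le k<T$ put $k^+:=k+1$, except that $(T-1)^+:=q$.

We choose points $x_0,\dots,x_{T-1}$ and vectors $a_k$ such that $a_k^T(x_j-x_k)$ vanishes for $j=k^+$ and is negative for $j\ne k,k^+$.

- If $q=0$, take the vertices of a regular polygon and the outer normals of its edges.
- In general, take $x_j=(j,j^2,j^3,j^4)$, and note that $-(j-k)^2(j-k^+)^2$ is an affine function of $x_j$.

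Rescale so that each $d_k:=x_{k^+}-x_k$ has norm less than $\delta_0$.

Let $2s>0$ be the smallest slack of the loop, and put $p_k:=\frac12[(v_k-v_{k+1})_++s]$. The slack of step $k$ is also at least $(v_k-v_{k+1})_+$. Hence

$$0<p_k<\Phi(\mathbf v_k)-v_{k+1}\qquad\text{for all }k\ge0. \tag{3.2}$$

For $k<T$ and a large $\tau$, define

$$g_k:=-\frac{2p_kd_k}{\|d_k\|^2}+\tau a_k,\qquad H_k:=I-\frac{d_kd_k^T}{\|d_k\|^2}+\frac{g_kg_k^T}{2p_k}.$$

Then $g_k^Td_k=-2p_k$, $H_k\succ0$, $H_kd_k=-g_k$, and

$$v_k+g_k^T(x_j-x_k)<v_j\qquad(j\ne k). \tag{3.3}$$

Let $\chi$ be smooth, even and convex, equal to $t^2/2$ near zero and affine for large $t$. For small $\lambda>0$ put

$$\psi_k(x):=v_k+g_k^T(x-x_k)+\frac\lambda2\|x-x_k\|^2+\lambda^2\chi\Big(\frac{\|(H_k-\lambda I)^{1/2}(x-x_k)\|}{\lambda}\Big).$$

By (3.3), $\psi_k(x_j)<v_j=\psi_j(x_j)$ for $j\ne k$ when $\lambda$ is small.

Let $\mathcal M$ be the convolution of the maximum function on $\mathbb R^T$ with a smooth even probability density of small support. Put $f:=\mathcal M(\psi_0,\dots,\psi_{T-1})$. The function $\mathcal M$ is convex and nondecreasing, commutes with adding a constant, and has bounded first and second derivatives. Each $\psi_k-\frac\lambda2\|\cdot\|^2$ is convex with bounded first and second derivatives. This gives the bounds on $\nabla^2f$.

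Near $x_k$ we have $f=\psi_k$, which there is a quadratic with Hessian $H_k$ and minimizer $x_{k^+}$. The Newton step from $x_k$ is thus $d_k$, with predicted reduction $p_k$. By (3.2), all ratios exceed one. So the radius stays $\delta_0$, and the run follows the loop.

From a point near $x_0$, the first step still lands exactly on $x_1$. Only the first $N+1$ ratios change, and they change continuously. □

**Lemma 3.4.** *Suppose that $\Phi$ has no loop. Let $v_0,\dots,v_K$ lie among $\nu$ consecutive points of a grid of spacing $\zeta$. Suppose that the steps in a set $\mathcal S$ are strict and the others are ties. Then*

$$|\mathcal S|\le(2N+3^N)\,\nu^{\alpha}.$$

*Proof.* First, the windows $\mathbf v_k$, $k\in\mathcal S$, are distinct. Indeed, suppose that $\mathbf v_s=\mathbf v_t$ with $s<t$ in $\mathcal S$. Follow $v_0,\dots,v_t$ by endless copies of $v_{s+1},\dots,v_t$. Lemma 3.2(a) then gives a loop.

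Second, there are at most $\nu^N$ descents. Otherwise two descent steps $s<t$ have windows with the same $N$ newest entries. Use the same continuation. The step from $v_t=v_s$ to $v_{s+1}$ is a descent, and it leads to the window $\mathbf v_{s+1}$. Again we obtain a loop.

By Lemma 3.2(b), $v_K\le v_0$. The total variation of $v$ is therefore at most $2\nu^{N+1}\zeta$. Put $o_k:=\sum_{j=0}^{N-1}|v_{k-j}-v_{k-j-1}|$ and $w:=\nu^{N/(N+1)}$. Then $\sum_ko_k\le2N\nu^{N+1}\zeta$.

So at most $2N\nu^{N+1}/w=2N\nu^\alpha$ indices have $o_k>w\zeta$. On the other hand, there are at most $\nu(2w+1)^N\le3^N\nu^\alpha$ distinct windows with $o_k\le w\zeta$. □

**Theorem 3.5.** *A term is convergent if and only if it has no loop. Moreover:*

*(a) If $\Phi$ is not convergent, its Newton runs cycle, from an open set of starting points, on a smooth strongly convex function of at most four variables.*

*(b) If $\Phi$ is convergent and (H0)–(H2) hold, then $f_k\le f_0$ for all $k$. If $\Phi$ is also $\Lambda$-Lipschitz on $[f_{\rm low},f_0]^{N+1}$, then*

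$$K_\epsilon\le C\,\epsilon^{-2N-2/(N+1)}.$$

*Here $C$ depends only on $N,\Lambda,\Delta,\beta,L,M$ and the parameters of Algorithm 1.*

*Proof.* A term with a loop fails as described in (a), by Lemma 3.3.

Suppose that $\Phi$ has no loop. The sequence $\{f_k\}$ is admissible, so Lemma 3.2(b) gives $f_k\le f_0$. Take $K,\mathcal S,\sigma$ from Lemma 3.1. Round each $f_k$ up to the grid $f_0-\zeta\mathbb Z$. The rounded values stay in $[f_{\rm low},f_0]$, and ties remain ties.

Since $\Phi$ is uniformly continuous on $[f_{\rm low},f_0]^{N+1}$, there is $\zeta>0$, independent of $K$, for which the steps in $\mathcal S$ remain strict. Lemma 3.4 gives

$$|\mathcal S|\le(2N+3^N)(1+\Delta/\zeta)^\alpha.$$

By Lemma 3.1, $K$ is bounded, so $K_\epsilon<\infty$. In the Lipschitz case we can take $\zeta=\sigma/(2+\Lambda)$, which gives the stated bound. □

In particular, convergence of a term does not depend on the parameters of Algorithm 1. The cycles of Lemma 3.3 satisfy (H3), so that assumption does not rescue any term.

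**Corollary 3.6.** *Let $\Phi$ be convergent.*

*(a) If $h_0\le h_1\le\dots\le h_N$, then $\Phi(h)\le h_N$.*

*(b) If $\Phi(h)\ge\max_jh_j$ for all $h$, then $\Phi(h)=\max_jh_j$ for all $h$.*

*Proof.* The term has no climb. In (a), the sequence $h_N,\dots,h_0,\Phi(h)$ is admissible. In (b), so is the sequence $\max_jh_j,\,h_N,\dots,h_0,\Phi(h)$. □

Part (a) excludes any weight above one in a term of the form (1.4) at a nonconstant window of nonincreasing values.

We call $\Phi$ *invariant* if $\Phi(h+c\mathbf 1)=\Phi(h)+c$ for all $h$ and $c$. The method then behaves identically on $f$ and $f+c$. For the maximum, the correction used in the next proof corresponds to the merit function of [11].

**Theorem 3.7.** *For an invariant term, the following are equivalent:*

*(i) $\Phi$ is convergent.*

*(ii) Every run satisfying (H0)–(H2) has $f_k\le f_0$ for all $k$.*

*(iii) $\Phi$ has no climb.*

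*If these hold and $\Phi$ is $\Lambda$-Lipschitz, then $K_\epsilon=O\big((1+\Lambda N)\epsilon^{-2}\big)$ under (H0)–(H2).*

*Proof.* Theorem 3.5 shows that (i) implies (ii). Lemmas 3.2(b) and 3.3 show that (ii) implies (iii).

A loop $v$ has only finitely many distinct windows. By invariance and continuity, $\{v_k+tk\}_{k\ge0}$ is then admissible for small $t>0$. This sequence is unbounded above, so it contains a climb. Thus (iii) implies (i).

For the bound, take $K,\mathcal S,\sigma$ from Lemma 3.1. Let $a_k$ count the accepted iterations before $k$, with $a_k=0$ for $k\le0$. Put

$$t:=\frac{\sigma}{1+\Lambda N},\qquad v_k:=f_k+ta_k,\qquad b_k:=(a_k-a_{k-j})_{j=0}^N.$$

The entries of $b_k$ lie in $[0,N]$, so

$$\Phi(\mathbf v_k)=ta_k+\Phi(\mathbf f_k-tb_k)\ge ta_k+\Phi(\mathbf f_k)-t\Lambda N. \tag{3.4}$$

For $k\in\mathcal S$, the right side is at least $ta_k+f_{k+1}+t=v_{k+1}$. The other steps of $v$ are ties. Hence $v$ is admissible, and (iii) gives $f_K+t|\mathcal S|\le f_0$. So $|\mathcal S|\le\Delta/t$, and Lemma 3.1 completes the proof. □

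Next, let $\Phi$ be invariant and *sublinear*, that is, convex and positively homogeneous. An example is the maximum of $h_0$ and finitely many linear forms whose coefficients sum to one and may have either sign. The *impulse response* of $\Phi$ is the sequence

$$\omega_k:=0\quad(k\le0),\qquad\omega_1:=-1,\qquad\omega_{k+1}:=\Phi(\boldsymbol\omega_k)\quad(k\ge1).$$

The following lemma is a sublinear form of the variation-of-constants formula.

**Lemma 3.8.** *Let $\Phi$ be an invariant sublinear term. Every admissible sequence can be written as*

$$v_k=v_0+\sum_{j=0}^{k-1}c_j\,\omega_{k-j}\qquad\text{with }c_j\ge\Phi(\mathbf v_j)-v_{j+1}\ge0.$$

*Proof.* Since $\omega_1=-1$, the identity determines $c_0,c_1,\dots$ successively. Suppose that $c_0,\dots,c_{k-1}\ge0$. From $\mathbf v_k=v_0\mathbf 1+\sum_{j<k}c_j\boldsymbol\omega_{k-j}$ we get

$$\Phi(\mathbf v_k)\le v_0+\sum_{j<k}c_j\,\omega_{k+1-j}=v_{k+1}+c_k.$$

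The claim follows by induction. □

**Theorem 3.9.** *An invariant sublinear term is convergent if and only if $\omega_k\le0$ for all $k$. In that case $K_\epsilon=O\big((N+1)\epsilon^{-2}\big)$ under (H0)–(H2), with a constant independent of $\Phi$ and $N$.*

*Proof.* If some $\omega_K>0$, then $\omega_0,\dots,\omega_K$ is a climb. If all $\omega_k\le0$, Lemma 3.8 excludes climbs. The criterion follows from Theorem 3.7.

Sublinearity and Corollary 3.6(a) give

$$\Phi(\mathbf f_k-tb_k)\ge\Phi(\mathbf f_k)-t\Phi(b_k)\ge\Phi(\mathbf f_k)-tN.$$

So (3.4), and the bound derived from it, hold with $\Lambda$ replaced by $1$. □

**Theorem 3.10.** *Suppose that (H0)–(H3) hold and that $\Phi$ is invariant, sublinear and convergent. Then every infinite run satisfies $\lim_{k\to\infty}\|g_k\|=0$.*

*Proof.* By (H0), (H2) and (H3), $\|d_k\|^2\le\kappa\max\{1,\kappa M\}\,p_k/\beta$. With (3.1), accepted steps therefore satisfy $f_{k+1}\le f_k+Cp_k$ for a constant $C$. They also satisfy $f_{k+1}\le\Phi(\mathbf f_k)-\mu_1p_k$. Combining these with a weight $\theta\in(0,1)$ close to one gives

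$$f_{k+1}\le\Psi(\mathbf f_k)-\tfrac12\mu_1p_k,\qquad\Psi(h):=\theta\Phi(h)+(1-\theta)h_0. \tag{3.5}$$

The term $\Psi$ is invariant and sublinear. We claim that its impulse response satisfies $\omega'_k\le-(1-\theta)^N$ for $k\ge1$.

Choose linear forms $\lambda_k\le\Phi$ with $\lambda_k(\boldsymbol\omega'_k)=\Phi(\boldsymbol\omega'_k)$. Define a random sequence by $y_0:=0$ and $y_1:=-1$. For $k\ge1$, independently of the past, put $y_{k+1}:=\lambda_k(\mathbf y_k)$ with probability $\theta$, and $y_{k+1}:=y_k$ otherwise. By linearity, $\mathbb E\,y_k=\omega'_k$.

Every realization is admissible for $\Phi$, so $y_k\le0$. With probability at least $(1-\theta)^N$ we have $y_1=\dots=y_{N+1}=-1$. In that event $y_k\le-1$ for all $k\ge1$, because $\Phi$ has no climb. This proves the claim.

Lemma 3.8 for $\Psi$, together with (3.5) and (H1), now shows that the sum of $p_k$ over the accepted steps is finite.

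Fix $\epsilon>0$. If $\|g_k\|\ge\epsilon$, then $p_k\ge\beta\epsilon\min\{1,\epsilon/(M\delta_0)\}\|d_k\|$. So the accepted steps from such points have finite total length. Each passage from $\|g_k\|\ge2\epsilon$ to $\|g_k\|<\epsilon$ uses at least $\epsilon/L$ of this length. Since $\liminf\|g_k\|=0$, we conclude that $\|g_k\|<2\epsilon$ for all large $k$. □

## 4. Examples and Lower Bounds

We first apply Theorem 3.9 to a term that exceeds the maximum and can still be convergent.

**Example 4.1.** For $\eta>0$ let $\Phi(h):=h_0+\eta(\max_jh_j-\min_jh_j)$. It exceeds the maximum whenever $h_0$ is the largest entry of a nonconstant window. It is convergent if and only if

$$\eta\le\frac1{N+\sqrt{N(N+1)/2}}.$$

Indeed, if $N\eta\ge1$, then $\omega_{N+1}\ge0$ and $\omega_{N+2}>0$. Let $N\eta<1$. Then $\omega_k=-1+(k-1)\eta$ for $1\le k\le N+1$, and $\omega_{k+1}=\omega_k+\eta(\omega_k-\omega_{k-N})$ for $k\ge N+1$. These increments are positive and decay geometrically. Also, $\omega_k-\eta\sum_{j=1}^N\omega_{k-j}$ is constant for $k\ge N+1$. Hence

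$$(1-N\eta)\lim_k\omega_k=-1+2N\eta-\tfrac12N(N-1)\eta^2.$$

For $N\eta<1$, this is nonpositive exactly in the stated range.

We now prove that the exponent in Theorem 3.5 is sharp. The idea is to store a counter in the objective values. A term imposes only upper bounds, so the counter must run down even when its entries are lowered arbitrarily. Between two ticks, it is carried through a long ascent of small steps. This ascent produces the fractional part of $\alpha$.

Fix an integer $t\ge1$ and put

$$\ell:=2^t,\qquad w:=\ell^N,\qquad A:=(N+1)(\ell+t),\qquad P:=A+N+1.$$

For $0\le i<P$ define the scales

$$s_i:=\begin{cases}1,&i\le(N+1)\ell,\\2s_{i-N-1},&(N+1)\ell<i\le A,\\ \ell,&i>A.\end{cases}$$

They are nondecreasing, equal $\ell$ for $i\ge A-N$, and satisfy $\sum_is_i\le4(N+1)\ell$.

For $1\le j\le N$ and an integer $a\ge0$, let $\pi_j(\ell a)$ be the coefficient of $\ell^{j-1}$ in the base-$\ell$ expansion of $a$. Interpolate linearly, and put $\pi_j:=0$ on the negative axis. Each $\pi_j$ is $1$-Lipschitz, and

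$$0\le\pi_j\le\ell-1,\qquad\sum_{j=1}^N\pi_j(u)\,\ell^{j-1}\le u_+/\ell. \tag{4.1}$$

A *round* is a vector $z=(z_0,\dots,z_{P-1})\in\mathbb Z^P$. Its *output* $y(z)$ is given by

$$y_0(z):=\sum_{j=1}^N(z_{A+j}\bmod\ell)\,\ell^{j-1},\qquad y_j(z):=\lfloor z_{A+j}/\ell\rfloor\quad(1\le j\le N).$$

Suppose that $z$ follows a round with output $y'$. Put $e_1:=0$ if $0\le z_0<y'_0$, and $e_1:=1$ otherwise. For $2\le i\le N$, put $e_i:=0$ if $z_{i-1}\ge w$, and $e_i:=1$ otherwise. We call $z$ *legal* if $z_i\le T_i$ for $1\le i<P$, where

$$T_i:=\begin{cases}y'_i-e_i,&1\le i\le N,\\ w+|z_{i-N-1}-w|,&N+2\le i\le2N,\\ (s_i/s_{i-N-1})\,z_{i-N-1},&\text{all other }i\le A,\\ z_{i-N-1}+\lfloor\pi_{i-A}(z_A)\rfloor,&i>A.\end{cases}$$

Write the rounds one after another. Then $T_i$ is an integer-valued, $2$-Lipschitz function of the $N+1$ integers preceding $z_i$, which we list newest first.

**Lemma 4.2.** *(a) There is no periodic sequence of legal rounds.*

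*(b) There is a sequence of $w^{N+1}$ rounds with $0\le z_i<2ws_i$ that satisfies all constraints, except that those with $i\le N$ are not imposed on the first round.*

*Proof.* Put $\bar z_j:=w+|z_j-w|$ for $1\le j<N$, and $\bar z_N:=z_N$. The constraints with $i>N$ give $z_A\le\ell z_0$ and $z_{A+j}\le\ell\bar z_j+\pi_j(z_A)$. By (4.1),

$$y_j(z)\le\bar z_j\quad(1\le j\le N), \tag{4.2}$$

and if all inequalities in (4.2) are equalities, then $y_0(z)\le(z_0)_+$.

(a) In each round, $y_N(z)\le z_N\le y'_N-e_N$. Periodicity forces equality here, and $e_N=0$, in every round. If $N\ge2$, this means that $z_{N-1}\ge w$, so $\bar z_{N-1}=z_{N-1}$ in every round. The same argument then applies to $N-1$, and so on down to $1$.

Thus equality holds in (4.2), and $e_1=0$. Hence $y_0(z)\le z_0<y'_0$ in every round, which is impossible.

(b) Take $z_i=T_i$ for all $i>N$. If $0\le z_0<w$, the output is then $(z_0,\bar z_1,\dots,\bar z_N)$.

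Order $Y:=\{0,\dots,w-1\}\times\{w,\dots,2w-1\}^N$ lexicographically, with the last coordinate most significant. In the first round, let $(z_0,\dots,z_N)$ be the largest element of $Y$. After an output $y'\in Y$ that is not the smallest, proceed as follows.

- If $y'_0>0$, take $(z_0,\dots,z_N)=(y'_0-1,y'_1,\dots,y'_N)$.
- Otherwise, let $j\ge1$ be least with $y'_j>w$. Take $(z_0,\dots,z_N)=(w-1,1,\dots,1,y'_j-1,y'_{j+1},\dots,y'_N)$.

In both cases the round is legal, and its output is the predecessor of $y'$. Finally, $|Y|=w^{N+1}$. □

**Lemma 4.3.** *There is a $13$-Lipschitz term without loops that has the following property. For every $t\ge1$, some sequence in $[3t,3t+2]$ has at least $\ell^{(N+1)\alpha}$ steps, each with slack at least $1/(64(N+1)\ell^{N+1})$, where $\ell=2^t$.*

*Proof.* *Step 1: Definition of the term.* Fix $t$. Put $W_i:=2ws_i$ and

$$\Gamma:=4\sum_iW_i\le32(N+1)\ell^{N+1}.$$

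Divide $(0,\Gamma]$ from left to right into the intervals $J_i:=(b_i-2W_i,b_i+2W_i]$, $0\le i<P$. With indices modulo $P$, let

$$Q_i:=\prod_{j=1}^{N+1}[b_{i-j}-W_{i-j},\,b_{i-j}+W_{i-j}],$$

and let $c_i$ be the centre of $Q_i$. Define

$$\widetilde T_i(\xi):=\inf_{z\in\mathbb Z^{N+1}}\big\{T_i(z)+4\operatorname{dist}(\xi,\,z+[-1,0]^{N+1})\big\}.$$

This function is $4$-Lipschitz. Since $T_i$ is $2$-Lipschitz,

$$\widetilde T_i(\xi)\le T_i(\lceil\xi\rceil),\qquad\widetilde T_i(z-\tfrac12\mathbf 1)=T_i(z)\quad(z\in\mathbb Z^{N+1}). \tag{4.3}$$

Now define the pieces

$$\begin{aligned}\Phi_0(h)&:=\Gamma-13\operatorname{dist}\big(h,[0,2\Gamma]^N\times\{2\Gamma\}\big),\\ \Phi_i(h)&:=\min\big\{b_i+\widetilde T_i(h-c_i),\ b_i+W_i-13\operatorname{dist}(h,Q_i)\big\}\qquad(1\le i<P).\end{aligned}$$

Suppose that $i\ge1$ and $\Phi_i(h)>h_0$, and put $d:=\operatorname{dist}(h,Q_i)$. From $h_0\ge b_{i-1}-W_{i-1}-d$ we get $12d<3W_i+3W_{i-1}\le6W_i$. Thus $d<W_i/2\le W_{i-j}$ for $1\le j\le N+1$. Therefore

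$$\Phi_i(h)>h_0\ \Longrightarrow\ h_j\in J_{i-1-j}\quad(0\le j\le N). \tag{4.4}$$

In the same way, $\Phi_0(h)>h_0$ implies $h_0>-\Gamma/12$ and $h_N>\Gamma$. All pieces are at most $\Gamma$.

Showing the dependence on $t$, put

$$\Phi(h):=\max\Big\{h_0,\ \sup_{t,i}\big[3t+\Gamma_t^{-1}\Phi_i^{(t)}\big(\Gamma_t(h-3t\mathbf 1)\big)\big]\Big\}.$$

A rescaled piece with index $t$ is at most $3t+1$. It exceeds $h_0$ only if $h_0\in I_t:=(3t-\frac1{12},3t+1)$. Hence $\Phi$ is finite and $13$-Lipschitz.

*Step 2: There is no loop.* Otherwise, extend the periodic part of a loop to a two-sided periodic sequence $v$ with strict steps. At a step that is not a descent, some piece exceeds $v_{k+1}\ge v_k$. Both values then lie in the same $I_t$.

Such steps exist, and the intervals $[v_k,v_{k+1}]$ of these steps cover $[\min v,\max v]$. So the whole sequence lies in one $I_t$. Undo the rescaling for this $t$. All values are now below $\Gamma$, so $\Phi_0$ is never used.

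Call $\mathbf v_k$ *aligned* if $v_{k-j}\in J_{i-j}$ for some $i$ and all $0\le j\le N$. By (4.4), every step that is not a descent starts from an aligned window.

Let $N\ge2$, and let $\mathbf v_k$ be aligned. One of the steps $k-1$, $k-2$ is then a rise. So one of $\mathbf v_{k-1},\mathbf v_{k-2}$ is aligned, and it overlaps $\mathbf v_k$. Going backwards and using periodicity, we find that $v$ visits $J_0,\dots,J_{P-1}$ in cyclic order.

Let $N=1$. By (4.4), every step from $J_{P-1}$ is a descent. Keep only the last entry of each block of consecutive entries in $J_{P-1}$. All steps remain strict. Now $J_{P-1}$ is reached only by rises. These must use $\Phi_{P-1}$, so they start in $J_{P-2}$. The same backward argument gives the cyclic order.

In both cases, the step into $J_i$ with $i\ge1$ uses $\Phi_i$, by (4.4). Replace each value $v_k\in J_i$ by $z_i:=\lceil v_k-b_i\rceil$. By (4.3), $z_i\le T_i$. This contradicts Lemma 4.2(a).

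*Step 3: The long sequence.* Start with $2\Gamma$. Continue with the values $b_i+z_i-\frac12$ for the rounds of Lemma 4.2(b). Every step has slack at least $\frac12$:

- The first $N+1$ steps do so by $\Phi_0$.
- Later steps into $J_0$ are descents of size at least one.
- All remaining steps start from a window in $Q_i$, and (4.3) applies.

There are $Pw^{N+1}\ge\ell^{N^2+N+1}=\ell^{(N+1)\alpha}$ steps. After rescaling, each slack is at least $1/(2\Gamma)$. □

**Theorem 4.4.** *For every $N\ge1$ there are a convergent $13$-Lipschitz term and a constant $c_N>0$ with the following property. For every sufficiently small $\epsilon>0$, a Newton run on some $f\in C^\infty(\mathbb R^2)$ has*

$$K_\epsilon\ge c_N\,\epsilon^{-2N-2/(N+1)}.$$

*These runs satisfy (H0)–(H2) with $\beta=1/2$ and with $\Delta,L,M$ bounded in terms of $\delta_0$ alone.*

*Proof.* The term of Lemma 4.3 is convergent by Theorem 3.5. Choose the largest $t$ with $32(N+1)\ell^{N+1}\le\epsilon^{-2}$. The lemma gives $v_0,\dots,v_K$ with $K\ge c_N\epsilon^{-2\alpha}$ and all slacks at least $\epsilon^2/2$.

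Put $a:=\min\{1,\delta_0\}$ and

$$x_k:=\begin{pmatrix}ka\\0\end{pmatrix},\qquad g:=\begin{pmatrix}-\epsilon^2\\ \epsilon\end{pmatrix},\qquad H:=\frac1a\begin{pmatrix}\epsilon^2&-\epsilon\\-\epsilon&2\end{pmatrix}\succ0.$$

Let $\varphi$ be smooth, equal to one near the origin, and supported in the open disc of radius $1/2$. Define

$$f(x):=3t+\sum_{k=0}^K\varphi\Big(\frac{x-x_k}a\Big)\Big[v_k-3t+g^T(x-x_k)+\tfrac12(x-x_k)^TH(x-x_k)\Big].$$

The supports are disjoint, so $f-3t$ and $\nabla^2f$ are bounded in terms of $a$.

At $x_k$, the Newton step is $(a,0)^T$. Its predicted reduction is $a\epsilon^2/2$, which is at most the slack. Hence $\widehat r_k\ge1$ for $k<K$, and the run visits $x_0,\dots,x_K$. At all these points the gradient is $g$, and $\|g\|>\epsilon$. □

Finally, the criteria of Section 3 cannot be turned into an algorithm that handles every term.

**Theorem 4.5.** *Fix $N\ge9$. Consider the invariant terms given by finite expressions built from $h_0,\dots,h_N$ by rational linear combinations and maxima. No algorithm decides whether such a term is convergent.*

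The proof is given in Appendix A. If only convex combinations are allowed, every such term is at most $\max_jh_j$. It then has no loop and is convergent. So the undecidability is caused by weights outside $[0,1]$.

## 5. Concluding Remarks

For a fixed continuous term with finite memory and $\Phi(h)\ge h_0$, cycling is the only obstacle to global convergence under (H0)–(H2). It already appears for Newton steps on strongly convex functions. A convergent term may exceed the recent maximum, but it never allows the iterates to leave the initial level set.

Among convergent Lipschitz terms, invariance gives complexity $O(\epsilon^{-2})$. Dependence on the level of $f$ can raise the exponent to $2N+2/(N+1)$, and no further.

The proofs of the upper bounds use only $f_k\le R_k\le\Phi(\mathbf f_k)$. They therefore also cover adaptive weights dominated by a convergent term. We have not characterized terms with unbounded memory, such as that of [20], or terms that depend on $k$. The term in Theorem 4.4 is artificial, and its slow runs do not satisfy (H3) uniformly in $\epsilon$. The sharp exponent under a uniform (H3) remains open.

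## Appendix A. Proof of Theorem 4.5

It is undecidable whether a deterministic two-counter machine halts when started with empty counters [17]. By Theorem 3.7, it suffices to construct from such a machine an invariant term that has a climb exactly when the machine halts.

*The machine.* Let the states be $1,\dots,H$, with initial state $1$ and halting state $H\ge2$. Write a configuration as $Z=(1,q,a,b)$. Here $q$ is the state, and $a,b$ are the counters increased by one. The initial configuration is $Z^0=(1,1,1,1)$.

Each transition $\iota$ requires a state $q_\iota<H$ and possibly one of the conditions $a=1$, $a\ge2$, $b=1$, $b\ge2$. It adds to $Z$ an integer vector $D_\iota$ with first entry zero and $\|D_\iota\|_\infty\le H$.

For $z\in\mathbb R^4$, let $G_\iota(z)$ be $|z_2-q_\iota z_1|$ plus the term corresponding to the extra condition, if there is one. These terms are, in the order above,

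$$|z_3-z_1|,\qquad(2z_1-z_3)_+,\qquad|z_4-z_1|,\qquad(2z_1-z_4)_+.$$

The transition applies to $Z$ exactly when $G_\iota(Z)=0$.

*The term.* Put $\rho:=1/(20H)$ and $u_j:=h_{j-1}-h_j$ for $1\le j\le9$. Put

$$z:=-(u_1,\dots,u_4),\qquad z':=-(u_6,\dots,u_9),\qquad z'':=-(u_2,\dots,u_5).$$

Define $\Phi(h):=h_0+\max\{0,\phi_1,\phi_2,\phi_3,\phi_4\}$, where

$$\begin{aligned}\phi_1&:=\min\big\{z_1,\dots,z_4,\ \rho z_1-\|z-z_1Z^0\|_\infty\big\},\\ \phi_2&:=\min\big\{z_1,\dots,z_4,\ \rho u_5-\min_\iota\big(\|z-z'-z'_1D_\iota\|_\infty+G_\iota(z')\big)\big\},\\ \phi_3&:=\min\big\{u_1,\ z''_2-(H-\tfrac12)z''_1\big\},\\ \phi_4&:=\min\{u_1,u_2\}.\end{aligned}$$

This term has the required form. A *block* $z$ means four consecutive descents whose sizes, newest first, are $z_1,\dots,z_4$.

*Halting gives a climb.* Let $Z^0,\dots,Z^T$ be a halting computation. For $j=0,\dots,T$, take the block $Z^j$ followed by a rise of size $\rho^{j+1}$. These rises are admissible by $\phi_1$ and $\phi_2$. Then $\phi_3$ permits one more rise of size $\rho^{T+1}$. After that, $\phi_4$ permits such rises forever. This gives a climb.

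*A climb gives halting.* A rise that does not follow another rise must use $\phi_1$ or $\phi_2$. It is then no larger than the descent just before it. So every climb contains two consecutive rises. Consider the first such pair. Its second rise must use $\phi_3$.

Trace back from its first rise through the uses of $\phi_2$ to a use of $\phi_1$. We obtain blocks $z^0,\dots,z^T$, each followed by a rise. By homogeneity, assume that $z^0_1=1$. Then $\|z^0-Z^0\|_\infty<\rho$, and the rise after $z^j$ is at most $\rho^{j+1}$. For each $j\ge1$ there is a transition $\iota_j$ with

$$\|e^j\|_\infty+G_{\iota_j}(z^{j-1})<\rho^{j+1},\qquad e^j:=z^j-z^{j-1}-z_1^{j-1}D_{\iota_j}.$$

Put $Z^j:=Z^{j-1}+D_{\iota_j}$ and $E^j:=z^j-z^j_1Z^j$. Then $\|Z^j\|_\infty\le1+Hj$ and $E^j=E^{j-1}+e^j-e^j_1Z^j$. Hence

$$\|E^j\|_\infty\le\sum_{i\ge0}(2+Hi)\rho^{i+1}\le\frac{H\rho}{(1-\rho)^2}<0.06,\qquad z_1^j\ge1-\frac{\rho^2}{1-\rho}>0.99.$$

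It follows that $\|z^j/z_1^j-Z^j\|_\infty<0.1$ and $G_{\iota_j}(z^{j-1}/z_1^{j-1})<0.1$.

Each $G_\iota$ is $2$-Lipschitz on the set $\{z_1=1\}$. So the nonnegative integer $G_{\iota_j}(Z^{j-1})$ is less than $0.3$, and it must be zero. Thus $Z^0,\dots,Z^T$ is the computation of the machine. Finally, $\phi_3>0$ gives $Z^T_2>H-0.6$. Hence $Z_2^T=H$, and the machine halts. □
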